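# A TWO-SIDED EXTREMUM PRINCIPLE FOR CLOSED-LOOP ADVERSARIAL REINFORCEMENT LEARNING VIA MARTINGALE COSTATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarial reinforcement learning can be modeled as a zero-sum mean-field differential game. The known two-sided extremum principle (TSEP) for this model assumes an open-loop saddle point, which need not exist. This paper removes that assumption. We prove a TSEP for closed-loop play on an arbitrary horizon, with no convexity and no regularity of the value function. It holds for every perfect play, meaning every limit of feedback equilibria of slightly noisy discretizations. Perfect plays always exist, attain the value almost surely, and include all open-loop saddle points. The principle differs from the classical one in that controls may be relaxed and the costate equation contains a martingale. Terminal constraints, in the mean or for almost every sample, are covered under a calmness condition. The martingale vanishes for short horizons when the Hamiltonian is strongly concave-convex. In general it cannot be removed: every well-posed diffusion on a compact set is forced as the adversary's control in some deterministic game.

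## 1 INTRODUCTION

In adversarial reinforcement learning, an agent is trained against an opponent that reacts to the state of the system (Pinto et al., 2017). Anonymous (n.d.), called the source paper below, models the two networks as controlled flows acting on a distribution of samples. Its main result, Theorem 4.1, says that an open-loop saddle point satisfies a Hamiltonian system and is, at almost every time, a saddle point of the averaged Hamiltonian. An open-loop saddle point requires that neither player gain from knowing the other's whole future control. When this fails, the theorem gives no information, although the closed-loop game still has a value.

We prove a principle that applies in this case too. The contributions are the following.

(i) Every perfect play satisfies a TSEP whose costate is the conditional expectation of the classical costate given the past of the play. Perfect plays exist for every horizon, their cost equals the value almost surely, and open-loop saddle points are a special case (Theorem 4.1).

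(ii) Under calmness, some perfect play meets both players' terminal constraints exactly, with bounded multipliers (Theorem 4.2).

(iii) For short horizons and strongly concave-convex Hamiltonians, the principle has exactly one solution, which is deterministic (Theorem 4.3). For all horizons, initial costates give the generalized directional derivatives of the value (Theorem 4.4).

(iv) The martingale is unavoidable. Diffusions and Markov chains can be forced as the control in every perfect play of a deterministic game (Theorem 5.1). In particular, there is a smooth game whose value is attained by no deterministic solution of the TSEP.

For one player, mean-field maximum principles were proved by E et al. (2019) and, with constraints, by Bonnet and Frankowska (2021). For two players using feedback, the classical adjoint conditions assume a piecewise smooth synthesis and treat singular surfaces separately (Isaacs, 1965; Berkovitz, 1967; Melikyan, 1998). Kunisch and Schröder (2026) relate open-loop and feedback saddle points in a local, smooth regime. The lack of a general closed-loop principle is pointed out by Bernhard (2015) and by Yegorov and Dower (2017, Section 4).

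Martingale costates have two precursors. The first is the adjoint method of Evans (2010; 2014) for nonconvex Hamilton–Jacobi equations. With it, Cagnetti et al. (2011) derive a stochastic Hamiltonian system for the viscous cell problem, and show that its noise can survive in the limit as a dissipation measure. The second is the representation of values by optimization over martingales in problems with convex structure. This occurs in stochastic program synthesis (Krasovskii and Krasovskii, 1995) and in games with incomplete information (Cardaliaguet and Rainer, 2009).

Those works describe the value function or its invariant measures. Our result is a necessary condition on the controls played, for every choice of equilibrium in the approximating games. It allows nonlinear mean-field dynamics, nonsmooth optimized Hamiltonians and terminal constraints. We know of no earlier condition of this generality, even in finite dimension.

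## 2 PRELIMINARIES

Let $\mu$ be a probability measure on $\mathbb R^n\times\mathbb R^m$ with finite second moment, and let $(x_0,y_0)$ be the coordinate maps. The state of all samples is an element of $\mathcal X=L^2(\mu;\mathbb R^n)$, with inner product $\langle\cdot,\cdot\rangle$. We write $E_\mu$ for the average over samples and $\mathbb E$ for expectation over the randomness of play. Player $z$ chooses $a\in\Theta_z$ and minimizes. Player $d$ chooses $b\in\Theta_d$ and maximizes. The same parameters act on all samples.

**Assumption (A).**

- $\Theta_z$ and $\Theta_d$ are compact metric spaces.
- The maps $f(t,x,a,b)$, $L(t,x,a,b)$, $\Phi(x,y)$ and $g(x)=(g_z(x),g_d(x))$ are differentiable in $x$. They and their $x$-derivatives are bounded and uniformly continuous.

This assumption holds throughout. If $\mu$ has bounded support and $f$ is bounded, as in the source paper, the second item follows from joint continuity by a cutoff. The letter $C$ denotes constants, and $\omega(\varepsilon)$ denotes quantities tending to zero with $\varepsilon$. Both depend only on the data.

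A *play* is a measure $\lambda=dt\,\lambda_t(da,db)$ on $[0,T]\times\Theta_z\times\Theta_d$, where each $\lambda_t$ is a probability measure. The marginals of $\lambda_t$ are $\lambda_t^z$ and $\lambda_t^d$. Plays form a compact metrizable space $\mathcal R$ under weak convergence. A measure written in place of a control means integration against it. The state solves

$$\dot x_t=f(t,x_t,\lambda_t),\qquad x_{t=0}=x_0. \tag{1}$$

The terminal constraints are $Pg_z(x_T)=0$ and $Pg_d(x_T)=0$. Here $P$ is either the identity, for constraints on almost every sample, or $E_\mu$, for constraints in the mean. We impose them through penalties with real weights $\kappa=(\kappa_z,\kappa_d)$:

$$G(X)=E_\mu\Phi(X,y_0)+\kappa_z\|Pg_z(X)\|-\kappa_d\|Pg_d(X)\|,\qquad J(\lambda)=G(x_T)+\int_0^TE_\mu L(t,x_t,\lambda_t)\,dt. \tag{2}$$

The norms are those of $L^2(\mu)$. The unconstrained game is $\kappa=0$.

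Put $H(t,x,\psi,a,b)=-L(t,x,a,b)+\psi\cdot f(t,x,a,b)$ and $\mathbf H=E_\mu H$. Given a play and a multiplier $\xi=(\xi_z,\xi_d)$ in the range of $P$, the *pathwise costate* solves

$$\dot q_t=-\nabla_xH(t,x_t,q_t,\lambda_t),\qquad q_T=-\nabla_x\Phi(x_T,y_0)-\nabla g(x_T)^{\top}\xi. \tag{3}$$

## 3 STAGE GAME VIEW OF ADVERSARIAL REINFORCEMENT LEARNING

Following Fleming (1961), we define closed-loop play through games with short stages. A *stage game of size at most* $\varepsilon\le1$ consists of the following.

- A grid $0=t_0<\dots<t_K=T$ with $h_k=t_{k+1}-t_k\le\varepsilon$.
- Finite menus of measurable controls $a_i(\cdot)$ and $b_j(\cdot)$. The constant controls in each menu include an $\varepsilon$-net of the parameter set.
- Fees $c_i,c'_j\in[0,\varepsilon]$ per unit time for using these controls.
- Data $x_0',y_0',\kappa'$ within $\varepsilon$ of $x_0,y_0,\kappa$. They define a terminal cost $G'$ by (2).
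- Independent centered $\mathcal X$-valued noises $\eta_0,\dots,\eta_K$ with $\sum_k\mathbb E\|\eta_k\|^2\le\varepsilon^2$.

The game starts from $X_0=x_0'+\eta_0$. At time $t_k$ the players observe $X_k$. They then choose probability vectors $\alpha,\beta$ on their menus, simultaneously and possibly at random. During the stage,

$$\lambda_t=\sum_{i,j}\alpha_i\beta_j\,\delta_{(a_i(t),b_j(t))}.$$

Let $S_k(X,\alpha,\beta)$ be the resulting flow from $X$ over the stage. Let $\ell_k(X,\alpha,\beta)$ be the running cost plus $h_k(c\cdot\alpha-c'\cdot\beta)$. The next state is $X_{k+1}=S_k(X_k,\alpha,\beta)+\eta_{k+1}$. The values are given by

$$V_K=G',\qquad Q_k=\ell_k+\mathbb E\,V_{k+1}(S_k+\eta_{k+1}),\qquad V_k(X)=\operatorname{val}Q_k(X,\cdot,\cdot), \tag{4}$$

where val is the value in mixed strategies.

A *Markov equilibrium* is a Borel choice of mixed saddle points $(\sigma_k(X),\tau_k(X))$ in (4). One exists by the minimax theorem and measurable selection. The game is *regular* if there is a finite Borel partition of the sample space such that $x_0'$ and $y_0'$ are step functions for it, and every $\eta_k$ has a Lebesgue density on the finite-dimensional space $\mathcal X'\subset\mathcal X$ of these step functions. Regular games of every size exist.

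**Definition 3.1.** A random play is *perfect* if it is the limit in law of the plays generated by Markov equilibria of some sequence of regular stage games whose sizes tend to zero.

The name follows Selten (1975). No relation between the noise level and the mesh is required.

**Theorem 3.1.** *There is a bounded Lipschitz function $v$ on $[0,T]\times\mathcal X$ such that every stage game of size at most $\varepsilon$ satisfies*

$$\sup_{k,X}|V_k(X)-v(t_k,X)|\le\omega(\varepsilon).$$

*It is a viscosity solution of*

$$\partial_tv+\min_{\nu\in\mathcal P(\Theta_z)}\max_{\nu'\in\mathcal P(\Theta_d)}\big\{\langle Dv,f(t,X,\nu,\nu')\rangle+E_\mu L(t,X,\nu,\nu')\big\}=0,\qquad v(T,\cdot)=G. \tag{5}$$

Thus $v$ is the usual closed-loop value in mixed strategies. Under Isaacs' condition, (5) is the lifted form of the Hamilton–Jacobi–Isaacs (HJI) equation in the source paper.

**Comparison with existing works.** This is a standard kind of result. We include it because we need uniformity over all the perturbations above.

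**Proof sketch.** We couple two stage games by the extremal shift of Krasovskii and Subbotin (1988). See Appendix A.

## 4 CLOSED-LOOP MEAN-FIELD DIFFERENTIAL GAME

### 4.1 Two-sided extremum principle with a martingale costate

For a random play $\lambda$, let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by $\lambda|_{[0,t]}$. We use the predictable version of $\lambda_t$ obtained by differentiating from the left.

**Theorem 4.1.** *For every $T$, $\mu$ and $\kappa$, perfect plays exist. Every perfect play admits*

- *an $\mathcal F_T$-measurable multiplier $\xi$ in the range of $P$, with $\|\xi_z\|\le|\kappa_z|$ and $\|\xi_d\|\le|\kappa_d|$,*
- *a bounded adapted càdlàg $\mathcal X$-valued process $\psi$, and an $\mathcal X$-valued martingale $M$ with $M_0=0$,*

*such that the following hold almost surely.*

*i) The state solves (1), and*

$$d\psi_t=-\nabla_xH(t,x_t,\psi_t,\lambda_t)\,dt+dM_t,\qquad \psi_T=-\nabla_x\Phi(x_T,y_0)-\nabla g(x_T)^{\top}\xi. \tag{6}$$

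*ii) For almost every $t$ and all $a\in\Theta_z$, $b\in\Theta_d$,*

$$\mathbf H(t,x_t,\psi_t,a,\lambda^d_t)\le\mathbf H(t,x_t,\psi_t,\lambda_t)\le\mathbf H(t,x_t,\psi_t,\lambda_t^z,b). \tag{7}$$

*iii) For every $t$,*

$$v(t,x_t)+\int_0^tE_\mu L(r,x_r,\lambda_r)\,dr=v(0,x_0). \tag{8}$$

*In particular, $J(\lambda)=v(0,x_0)$.*

*Finally, every saddle point of $J$ in measurable open-loop controls is a perfect play. For such a play, $\xi$ and $\psi$ are deterministic and $M=0$.*

We call a random play an *extremal* if it satisfies i) and ii) for some such $\xi,\psi,M$. Condition (7) implies that $\mathbf H(t,x_t,\psi_t,\lambda_t)$ equals both the sup-inf and the inf-sup of $\mathbf H$ over mixed actions. Condition i) is equivalent to $\psi_t=\mathbb E[q_t\mid\mathcal F_t]$.

**Comparison with existing works.** For an open-loop saddle point, (6) and (7) are equations (11) and (12) of the source paper. Under (A), we therefore recover its Theorem 4.1 without constraints, and with constraints whenever the saddle point is also one of $J$ for some $\kappa$. The multiplier is a constant vector when $P=E_\mu$, and a function of the sample otherwise.

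Some qualification of this kind is needed, although the source paper states none. Take $\dot x=a\in[-1,1]$, $x_0=0$, $g_z=x^2$, $\Phi=x$ and $L=0$. The control $a=0$ is optimal under the constraint. But $\psi=-1$ for every multiplier, so $a=0$ does not maximize $H$.

A refinement such as perfection is also needed. Take $\dot x=a+b$ with $a,b\in[-1,1]$, $\Phi=x$ and $L=0$. Let each player use $0$ until the other deviates, and the extreme control in its own favor afterwards. This is an $\varepsilon$-equilibrium of a noiseless stage game. Its play attains the value and violates (7).

**Proof sketch.** There are three steps. (1) An envelope lemma shows that the dependence of the feedbacks on the state drops out of $\nabla V_k$ almost everywhere, and the noise avoids the exceptional set. (2) Optimality within a stage then gives inequalities that are affine in $q$ and survive weak limits. (3) Conditioning on the past of the play makes them pointwise. See Appendix B.

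### 4.2 Exact terminal constraints

Write $v[\kappa_z,\kappa_d]$ for $v(0,x_0)$ as a function of the weights. In analogy with Clarke (1983), call the game *calm at* $\kappa$ if

$$\liminf_{\delta\downarrow0}\frac{v[\kappa_z+\delta,\kappa_d-\delta]-v[\kappa_z,\kappa_d]}{\delta}=0. \tag{9}$$

This holds for large weights whenever the penalty is exact, in the sense that the value is constant once both weights are large enough.

**Theorem 4.2.** *If the game is calm at $\kappa$, then some perfect play satisfies $Pg_z(x_T)=0$ and $Pg_d(x_T)=0$ almost surely, in addition to i)–iii).*

**Comparison with existing works.** The source paper assumes a feasible open-loop saddle point. Here a feasible extremal is obtained from a condition on the value alone, and there may be infinitely many constraints.

**Proof sketch.** In a regular stage game, the derivative of the value in $\delta$ is the expected constraint violation. See Appendix C.

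### 4.3 Small-time uniqueness

**Theorem 4.3.** *Suppose that*

- *$\kappa=0$, and $\Theta_z,\Theta_d$ are convex subsets of Euclidean spaces;*
- *the first derivatives of $f,L$ in $(x,a,b)$ and of $\Phi$ in $x$ are bounded and uniformly Lipschitz in these variables;*
- *$H$ is strongly concave in $a$ and strongly convex in $b$, uniformly for $|\psi|\le\|\nabla_x\Phi\|_\infty+1$.*

*If $T$ is small enough in terms of these bounds, there is exactly one extremal. It is deterministic and uses ordinary controls. Hence it is the only perfect play, and its cost is $v(0,x_0)$.*

**Comparison with existing works.** Theorem 4.2 of the source paper gives uniqueness among continuous deterministic solutions when the mixed derivatives in $(a,b)$ vanish. In the unconstrained case we drop that condition, allow random and relaxed solutions, and obtain existence and optimality.

**Proof sketch.** We apply the contraction argument of E et al. (2019) and the source paper to two independent extremals. See Appendix C.

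### 4.4 Connection between HJI and TSEP

Let $v^\circ(e)=\limsup_{X\to x_0,\ \delta\downarrow0}\,[v(0,X+\delta e)-v(0,X)]/\delta$ be Clarke's directional derivative.

**Theorem 4.4.** *For every $e\in\mathcal X$, some perfect play has a costate as in Theorem 4.1 with $-\langle\mathbb E\psi_0,e\rangle=v^\circ(e)$.*

**Comparison with existing works.** Section 4.5 of the source paper identifies the TSEP with the characteristics of the HJI equation by differentiating the value. Identity (8) and Theorem 4.4 need no differentiability.

**Proof sketch.** We use the mean value theorem in a regular stage game. See Appendix C.

## 5 UNIVERSALITY OF THE MARTINGALE TERM

Let $S$ be a compact metric space and $s_0\in S$. Let $\gamma,\Gamma:S\to\mathbb R^N$ be continuous. Assume that $\gamma$ is injective and that $\gamma(s_0)$ is an extreme point of the convex hull of $\gamma(S)$. A càdlàg $S$-valued process $(Z_r)_{0\le r<1}$ *solves* (MP) if $Z_0=s_0$ and

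$$\gamma(Z_r)-\int_0^r\Gamma(Z_{r'})\,dr'\quad\text{is a martingale.}$$

For $i=0,1,2$, fix a smooth function $w_i$ of integral one that is positive on $(i,i+1)$ and zero elsewhere. Put $\chi(t)=\int_0^tw_1$.

Consider the following game, with $T=3$, $\kappa=0$ and $\mu=\delta_0$. Player $z$ chooses $a\in\mathbb R^N$ with $|a|\le\|\gamma\|_\infty+\|\Gamma\|_\infty$. Player $d$ chooses $b=(s,c)\in S\times\mathbb R^N$ with $|c|\le\|\gamma\|_\infty$. With $u=x^z+x^d$, set

$$\begin{aligned}
&\dot x^z=(w_0+w_1)a,\qquad \dot x^d=w_0\gamma(s_0)+w_1\gamma(s),\qquad\dot\zeta=w_2c,\qquad \Phi=u\cdot\zeta,\\
&L=\tfrac12(w_0+w_1)|a|^2-\tfrac12w_0|\gamma(s_0)|^2-\tfrac12w_1|\gamma(s)|^2-w_1\,u\cdot\Gamma(s).
\end{aligned} \tag{10}$$

We cut off $L$ and $\Phi$ outside a neighborhood of the reachable set, so that (A) holds. Each player drives its own state, as in the source paper.

**Theorem 5.1.** *Suppose (MP) has a solution. Then (10) has value $0$. For every extremal with $\mathbb EJ=0$, and hence for every perfect play, there is a solution $Z$ of (MP) with the following property. For almost every $t\in(1,2)$, the controls $s$ and $a$ are not mixed, and*

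$$s_t=Z_{\chi(t)},\qquad a_t=\psi^z_t=-\gamma(Z_{\chi(t)}),$$

*where $\psi^z$ is the costate of $x^z$.*

*For suitable $\gamma$ and $\Gamma$, the law of $Z$ is forced to be that of any prescribed finite-state Markov chain started at $s_0$. The same holds for any diffusion started at $s_0$ in a compact set $S\subset\mathbb R^l$, provided its coefficients are continuous and it is unique in law.*

Take Brownian motion on the unit circle. All data in (10) are then smooth and deterministic, yet every perfect play has a continuous costate component of infinite variation on $(1,2)$. No deterministic extremal attains the value, even with relaxed controls, and there is no open-loop saddle point. Allowing the classical costate finitely many jumps on singular surfaces would not describe these plays either.

**Comparison with existing works.** Cardaliaguet and Rainer (2009) identify optimal belief martingales by confining them to a set, and we borrow this idea. Detecting continuity through polynomials of degree four goes back to Wesołowski (1990). The term $u\cdot\Gamma(s)$ lets us encode an arbitrary generator in a game with complete information.

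**Proof sketch.** The expected cost of an extremal is minus a mean squared distance between $-\psi^z$ and $\gamma(s)$. Player $d$ can guarantee zero by simulating $Z$. See Appendix D.

## 6 CONCLUSION

The mean-field TSEP extends from open-loop saddle points to closed-loop play on any horizon once the costate is allowed a martingale part. The extended principle always has a solution that attains the value, and Theorem 5.1 shows that the martingale is needed. The results assume compact parameter sets, and exact terminal constraints require calmness. Outside the short-horizon regime we prove necessity only. Deciding which extremals are perfect is left open.

## REFERENCES

Anonymous. Theoretical understanding of adversarial reinforcement learning via mean-field optimal control. Manuscript under double-blind review, n.d.

L. D. Berkovitz. Necessary conditions for optimal strategies in a class of differential games and control problems. *SIAM Journal on Control*, 5, 1967.

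P. Bernhard. Pursuit-evasion games and zero-sum two-person differential games. In *Encyclopedia of Systems and Control*. Springer, 2015.

B. Bonnet and H. Frankowska. Necessary optimality conditions for optimal control problems in Wasserstein spaces. *Applied Mathematics & Optimization*, 84, 2021.

F. Cagnetti, D. Gomes, and H. V. Tran. Aubry–Mather measures in the nonconvex setting. *SIAM Journal on Mathematical Analysis*, 43, 2011. arXiv:1005.1317.

P. Cardaliaguet and C. Rainer. On a continuous-time game with incomplete information. *Mathematics of Operations Research*, 34, 2009.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

W. E, J. Han, and Q. Li. A mean-field optimal control formulation of deep learning. *Research in the Mathematical Sciences*, 6, 2019.

L. C. Evans. Adjoint and compensated compactness methods for Hamilton–Jacobi PDE. *Archive for Rational Mechanics and Analysis*, 197, 2010.

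L. C. Evans. Envelopes and nonconvex Hamilton–Jacobi equations. *Calculus of Variations and Partial Differential Equations*, 50, 2014.

W. H. Fleming. The convergence problem for differential games. *Journal of Mathematical Analysis and Applications*, 3, 1961.

R. Isaacs. *Differential Games*. Wiley, 1965.

A. N. Krasovskii and N. N. Krasovskii. *Control under Lack of Information*. Birkhäuser, 1995.

N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

K. Kunisch and J. Schröder. Local regularity analysis for Hamilton–Jacobi–Isaacs equations arising from zero-sum two-player games. arXiv:2612.03915, 2026.

A. A. Melikyan. *Generalized Characteristics of First Order PDEs*. Birkhäuser, 1998.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70, 2002.

L. Pinto, J. Davidson, R. Sukthankar, and A. Gupta. Robust adversarial reinforcement learning. In *International Conference on Machine Learning*, 2017.

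R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory*, 4, 1975.

J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

J. Wesołowski. A martingale characterization of the Wiener process. *Statistics & Probability Letters*, 10, 1990.

I. Yegorov and P. Dower. Perspectives on characteristics based curse-of-dimensionality-free numerical approaches for solving Hamilton–Jacobi equations. arXiv:1711.03314, 2017.

## A APPENDIX

In a stage game, $x_t$ denotes the right-continuous state path, so $x_{t_k}=X_k$.

**Proof of Theorem 3.1.** By (4), $\operatorname{Lip}V_k\le e^{Ch_k}\operatorname{Lip}V_{k+1}+Ch_k$. So the $V_k$ are bounded and Lipschitz, uniformly over all stage games.

*Comparison of two games.* Take two games of size at most $\varepsilon$ with a common grid time $t$. Start both from $X$ at time $t$, with independent noises, and call their values $V$ and $\tilde V$. Append the accumulated running cost to each state. This gives paths $\mathbf x,\tilde{\mathbf x}$ in $\mathcal X\times\mathbb R$ driven by $F=(f,E_\mu L)$. Put

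$$D_r=\mathbf x_r-\tilde{\mathbf x}_r,\qquad \Pi_r(a,b)=\langle D_r,F(r,x_r,a,b)\rangle.$$

In the first game, $d$ uses an equilibrium strategy. At each grid time $s$ of that game, $z$ takes a Borel-selected minimax mixed action for $\Pi_s$ and rounds it to the net. In the second game, $z$ uses an equilibrium strategy. At each grid time $\tilde s$ of that game, $d$ takes a rounded maximin mixed action for $\Pi_{\tilde s}$. By (4), the expected cost is at least $V$ in the first game and at most $\tilde V$ in the second.

Let $s,\tilde s\le r$ be the latest grid times of the two games. Then

$$\begin{aligned}
\langle D_r,\dot{\mathbf x}_r\rangle&\le\operatorname{val}\Pi_r+2\|\Pi_r-\Pi_s\|_\infty+\omega(\varepsilon)\|D_r\|,\\
\langle D_r,\dot{\tilde{\mathbf x}}_r\rangle&\ge\operatorname{val}\Pi_r-2\|\Pi_r-\Pi_{\tilde s}\|_\infty-\omega(\varepsilon)\|D_r\|-C\|D_r\|^2.
\end{aligned}$$

We have $\mathbb E\|D_r\|^2\le C$. Both paths have mean square increments at most $C\varepsilon^2$ over intervals of length $\varepsilon$. Hence the differences of $\Pi$ above have expectation at most $\omega(\varepsilon)$. The centered noises add at most $2\varepsilon^2$ in total to $\mathbb E\|D\|^2$. Therefore

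$$\mathbb E\|D_r\|^2\le\omega(\varepsilon)+C\int_t^r\mathbb E\|D_{r'}\|^2dr'.$$

Gronwall's lemma gives $V-\tilde V\le C\,\mathbb E\|D_T\|+\omega(\varepsilon)\le\omega(\varepsilon)$. The reverse bound follows by symmetry.

*The limit.* Define $v(t,X)$ as the limit of the values along games whose grids contain $t$ and whose sizes tend to zero. The comparison gives the asserted estimate. In noiseless games $|V_k(X)-V_{k+1}(X)|\le Ch_k$, so $v$ is also Lipschitz in time.

*The equation.* In a noiseless game, let $z$ repeat a rounding of a fixed $\nu$ on $[t,t+\delta]$. Letting the size tend to zero gives

$$v(t,X)\le\sup_{\nu'(\cdot)}\Big\{\int_t^{t+\delta}E_\mu L(r,x_r,\nu,\nu'_r)\,dr+v(t+\delta,x_{t+\delta})\Big\}.$$

Suppose $\varphi$ is $C^1$ and $v-\varphi$ has a local maximum at $(t,X)$. For small $\delta$ the same inequality holds with $\varphi$ in place of $v$. Divide by $\delta$ and let $\delta\downarrow0$. This gives $\partial_t\varphi+\max_{\nu'}\{\langle D\varphi,f\rangle+E_\mu L\}\ge0$ for every $\nu$, which is the subsolution inequality. Exchanging the players and using the minimax theorem gives the supersolution inequality. ∎

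## B APPENDIX

The first lemma is a variant of the saddle point envelope theorem of Milgrom and Segal (2002).

**Lemma B.1.** *Let $\mathcal A,\mathcal B$ be compact metric spaces and let $F:\mathbb R\times\mathcal A\times\mathcal B\to\mathbb R$ be continuous. Suppose that*

$$F(r',\alpha,\beta)-F(r,\alpha,\beta)=\int_r^{r'}F'(s,\alpha,\beta)\,ds,$$

*where $F'$ is bounded, Borel in $s$ and continuous in $(\alpha,\beta)$. Let $(\sigma_r,\tau_r)$ be a Borel selection of mixed saddle points of $F(r,\cdot,\cdot)$, with value $V(r)$. Then $V$ is Lipschitz, and $V'(r)=F'(r,\sigma_r,\tau_r)$ for almost every $r$.*

*Proof.* The value is Lipschitz because $F'$ is bounded. Almost every $r$ has three properties:

- $V$ is differentiable at $r$;
- $r$ is a Lebesgue point of $F'$, viewed as a map into the separable space $C(\mathcal A\times\mathcal B)$;
- by Lusin's theorem, $r$ belongs to, and is a density point of, a set on which $\tau$ is continuous.

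The saddle inequalities give

$$V(r')-V(r)\le F(r',\sigma_r,\tau_{r'})-F(r,\sigma_r,\tau_{r'})=(r'-r)F'(r,\sigma_r,\tau_{r'})+o(|r'-r|).$$

Let $r'\to r$ within the Lusin set, first from the right and then from the left. ∎

In a regular stage game define

$$\xi_z=\kappa_z'\frac{Pg_z(X_K)}{\|Pg_z(X_K)\|},\qquad \xi_d=-\kappa_d'\frac{Pg_d(X_K)}{\|Pg_d(X_K)\|},$$

with $0/0=0$. Let $q$ be the continuous solution of (3) along the noisy path, with $y_0'$ in place of $y_0$. Both $x$ and $q$ take values in $\mathcal X'$, and $\|q_t\|\le C$. Write

$$\Delta_t^a(q)=\mathbf H(t,x_t,q_t,\lambda_t)-\mathbf H(t,x_t,q_t,a,\lambda_t^d).$$

**Lemma B.2.** *Fix any Markov equilibrium of a regular stage game of size at most $\varepsilon$. Let $\mathcal G_k$ be the history up to the observation of $X_k$. For all $k$ and $i$,*

$$\mathbb E\Big[\int_{t_k}^{t_{k+1}}\Delta_t^{a_i(t)}(q)\,dt\,\Big|\,\mathcal G_k\Big]\ge-\varepsilon h_k. \tag{11}$$

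*The corresponding expression for player $d$ is at most $\varepsilon h_k$. Moreover, $U(Y)=\mathbb EV_0(Y+\eta_0)$ is $C^1$ on $\mathcal X'$, and $\nabla U(x_0')=-\mathbb Eq_0$.*

*Proof.* Let $\mathbb E_{k,X}$ refer to equilibrium play started from $X$ at $t_k$. We show by backward induction that

$$\nabla V_k(X)=-\mathbb E_{k,X}\,q_{t_k}\quad\text{for Lebesgue-almost every }X\in\mathcal X'. \tag{12}$$

For $k=K$ this is the chain rule. On the zero set of a penalty term, that nonnegative Lipschitz term has zero gradient wherever it is differentiable.

Assume (12) for $k+1$. The function $W(Y)=\mathbb EV_{k+1}(Y+\eta_{k+1})$ is the convolution of a Lipschitz function with an integrable density. So it is $C^1$, and $\nabla W(Y)=\mathbb E\nabla V_{k+1}(Y+\eta_{k+1})$ at *every* $Y$. The null set in (12) does not affect this expectation.

Let $\bar q_t$ be the expectation of $q_t$ when stage $k$ starts at $X$, the actions $\alpha,\beta$ are used, and equilibrium play follows. Then $\bar q_{t_{k+1}}=-\nabla W(S_k(X,\alpha,\beta))$. On this stage the costate equation is affine, with coefficients determined by $(X,\alpha,\beta)$, so $\bar q$ solves it too. The usual adjoint formulas for $Q_k=\ell_k+W\circ S_k$ give

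$$\nabla_XQ_k(X,\alpha,\beta)=-\bar q_{t_k}, \tag{13}$$

$$\frac{d}{d\delta}\Big|_{0+}Q_k\big(X,\alpha+\delta(\mathbf e_i-\alpha),\beta\big)=\int_{t_k}^{t_{k+1}}\Delta^{a_i(t)}_t(\bar q)\,dt+h_k(c_i-c\cdot\alpha), \tag{14}$$

where $\mathbf e_i$ is the $i$-th vertex of the simplex.

The gradient (13) is bounded and continuous in $(X,\alpha,\beta)$. Apply Lemma B.1 on lines parallel to each coordinate axis of $\mathcal X'$, and use Fubini's theorem. This proves (12) for $k$.

For every $X$, $\sigma_k(X)$-almost every $\alpha$ minimizes $Q_k(X,\cdot,\tau_k(X))$ over the simplex. So the average of (14) under $\sigma_k(X)\otimes\tau_k(X)$ is nonnegative. Since $\Delta$ is affine in the costate and $c_i-c\cdot\alpha\le\varepsilon$, the Markov property gives (11). Player $d$ is treated in the same way. The assertion about $U$ follows from (12) as it did for $W$. ∎

Let $\mathfrak B$ be a closed ball in the range of $P$ containing all the multipliers above. With the weak topology it is compact and metrizable.

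**Lemma B.3.** *Let $(\lambda^j,\xi^j)\to(\lambda,\xi)$ in $\mathcal R\times\mathfrak B$, let $y^j\to y_0$ in $L^2(\mu)$, and let $e^j$ be measurable paths with $\sup_t\|e^j_t\|\to0$. Let*

$$x^j_t=x_0+e^j_t+\int_0^tf(r,x^j_r,\lambda^j_r)\,dr,$$

*and let $q^j$ solve (3) with data $x^j,\lambda^j,y^j,\xi^j$. Then $x^j\to x$ uniformly and $q^j_t\rightharpoonup q_t$ for every $t$. The running costs and the integrals $\int_s^t\Delta^a_r(q)\,dr$ also converge.*

*Proof.* The map $(r,a,b)\mapsto f(r,x_r,a,b)\in\mathcal X$ is continuous on a compact set. Its integrals over $[0,t]$ against $\lambda^j$ therefore converge in norm to its integral against $\lambda$. The convergence is uniform in $t$, since these integrals are equi-Lipschitz. Gronwall's lemma gives $x^j\to x$, and the running costs converge.

The $q^j$ are bounded and equi-Lipschitz in $\mathcal X$. By Arzelà–Ascoli, any subsequence has a further subsequence with a Lipschitz limit $\hat q$, such that $\langle q^j_r-\hat q_r,e\rangle\to0$ uniformly in $r$ and uniformly for $e$ in compact sets.

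For fixed $e\in\mathcal X$, the maps $(r,X,a,b)\mapsto\nabla_xf(r,X,a,b)e$ and $X\mapsto\nabla g(X)e$ are norm continuous, by dominated convergence. So are the maps induced by $\nabla_xL$ and $\nabla_x\Phi$. Test the integral form of (3) against $e$. The terminal terms converge, and the integrands converge uniformly in $(r,a,b)$ to a continuous function. Hence $\hat q$ solves (3), and $\hat q=q$.

Finally, the vectors $f(r,x_r,a,b)$ form a compact set. So $\mathbf H(r,x^j_r,q^j_r,a,b)$ converges uniformly to the continuous function $\mathbf H(r,x_r,q_r,a,b)$. This gives the last claim. ∎

**Proof of Theorem 4.1.** Perfect plays exist because $\mathcal R$ is compact. Let $\lambda$ be one, obtained from games of sizes $\varepsilon_j\to0$. Along a subsequence, $(\lambda^j,\xi^j)$ converges in law in $\mathcal R\times\mathfrak B$ to a pair $(\lambda,\xi)$. The bounds on $\xi$ follow from weak lower semicontinuity of the norm.

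The perturbation of the state equation is $e^j_t=x_0'-x_0+\sum_{t_k\le t}\eta_k$. Doob's inequality gives $\mathbb E\sup_t\|e_t^j\|^2\le C\varepsilon_j^2$. By Lemma B.3, the unperturbed quantities in that lemma are continuous on $\mathcal R\times\mathfrak B$. By the same lemma and compactness, the perturbed quantities approach them uniformly on $\mathcal R\times\mathfrak B$ as the perturbation tends to zero. Thus the bounded expectations below pass to the limit.

*Step 1: an integrated inequality.* Fix $s<t$, $a\in\Theta_z$, and a continuous function $\varphi\ge0$ of $\lambda|_{[0,s]}$. In the $j$-th game choose a constant menu control within $\varepsilon_j$ of $a$. Multiply (11) by $\varphi$ and sum over the stages contained in $[s,t]$. These stages miss a set of length at most $2\varepsilon_j$. In the limit,

$$\mathbb E\Big[\varphi\int_s^t\Delta_r^a(q)\,dr\Big]\ge0. \tag{15}$$

By approximation in $L^1$, this holds for all bounded Borel $\varphi\ge0$. Applying it with $s'\downarrow s$ extends it to all bounded $\mathcal F_s$-measurable $\varphi\ge0$.

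The costate $q$ is affine in $\xi$, with coefficients determined by $\lambda$. We may therefore replace $\xi$ by $\mathbb E[\xi\mid\mathcal F_T]$. This preserves (15) and the bounds.

*Step 2: proof of i).* Let $\psi_t=\mathbb E[q_t\mid\mathcal F_t]$, in its optional version. Since $\nabla_xH$ is affine in the costate with adapted coefficients,

$$\psi_t=\mathbb E\Big[\psi_T+\int_t^T\nabla_xH(r,x_r,\psi_r,\lambda_r)\,dr\,\Big|\,\mathcal F_t\Big]. \tag{16}$$

So $\psi_t+\int_0^t\nabla_xH\,dr$ is a bounded martingale. Its càdlàg version gives (6). Conversely, (6) implies (16), which has only one bounded solution by Gronwall's lemma. This proves the equivalence stated after the theorem.

*Step 3: proof of ii).* The expression $\Delta_r^a$ is also affine in the costate with adapted coefficients, so (15) holds with $\psi$ in place of $q$. Hence $Y_t=\int_0^t\Delta^a_r(\psi)\,dr$ is a submartingale with Lipschitz paths. The martingale in its Doob–Meyer decomposition is predictable and of finite variation, so it is constant. Thus $Y$ is nondecreasing, and $\Delta_t^a(\psi)\ge0$ almost everywhere. Taking $a$ in a countable dense set and using continuity gives the first inequality in (7). The second is proved in the same way.

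*Step 4: proof of iii).* Under equilibrium play, $N_k=V_k(X_k)+\sum_{i<k}\ell_i$ is a martingale by (4). The variable $N_{k+1}$ differs from the $\mathcal G_k$-measurable variable $V_{k+1}(X_k)+\sum_{i<k}\ell_i$ by at most $C(h_k+\|\eta_{k+1}\|)$. Summing conditional variances gives

$$\mathbb E|N_k-N_0|^2\le C\sum_i\big(h_i^2+\mathbb E\|\eta_{i+1}\|^2\big)\le C\varepsilon_j.$$

Together with Theorem 3.1, this shows that for every fixed $t$,

$$\mathbb E\Big|v(t,x^j_t)+\int_0^tE_\mu L(r,x_r^j,\lambda^j_r)\,dr-v(0,x_0)\Big|\le\omega(\varepsilon_j).$$

In the limit, (8) holds almost surely for each $t$. By continuity it holds for all $t$ simultaneously.

*Step 5: open-loop saddle points.* Let $(a^*,b^*)$ be a saddle point of $J$, with path $x^*$ and remaining cost $J_k^*$ from time $t_k$. By the chattering lemma (Warga, 1972), the path and cost of a relaxed deviation by one player are limits of those of ordinary deviations. So the saddle inequalities hold against relaxed deviations too. By concatenation they also hold from every point $(t_k,x^*_{t_k})$.

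Fix $\varepsilon$ and a noiseless stage game with exact data. Put $a_1=a^*$ and $b_1=b^*$ on the menus with fee zero, and charge $\varepsilon$ for all other controls. Either player may keep to its first control until the end. Hence $V_k(x_{t_k}^*)=J_k^*$, and

$$Q_k(x^*_{t_k},\mathbf e_1,\beta)\le J_k^*-\varepsilon h_k(1-\beta_1),\qquad Q_k(x^*_{t_k},\alpha,\mathbf e_1)\ge J_k^*+\varepsilon h_k(1-\alpha_1).$$

So $(\delta_{\mathbf e_1},\delta_{\mathbf e_1})$ is the only mixed saddle point at $x^*_{t_k}$.

Keep the grid, menus and fees, and take regular games whose noises and data errors tend to zero. By backward induction, their functions $Q_k$ converge uniformly to those above. Limits of saddle points are saddle points. Forward induction then shows that, under any Markov equilibria, $X_k\to x^*_{t_k}$ and the stage actions converge to $(\mathbf e_1,\mathbf e_1)$ in probability. A diagonal choice with $\varepsilon\to0$ shows that $(a^*,b^*)$ is perfect. Its filtration is trivial, so $\xi$ and $\psi$ are deterministic and $M=0$. ∎

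## C APPENDIX

**Proof of Theorem 4.2.** Put $\rho(X)=\|Pg_z(X)\|+\|Pg_d(X)\|$. Fix a regular stage game and give it the weights $(\kappa_z+\delta,\kappa_d-\delta)$. Select saddle points that are jointly Borel in $(X,\delta)$, and let $\rho_k(X,\delta)=\mathbb E^\delta_{k,X}\,\rho(X_K)$.

We claim that for every $X\in\mathcal X'$,

$$V_k(X,\delta')-V_k(X,\delta)=\int_\delta^{\delta'}\rho_k(X,r)\,dr. \tag{17}$$

For $k=K$ this is (2). Suppose it holds for $k+1$. By Fubini's theorem, $Q_k$ as a function of $\delta$ is an indefinite integral of

$$\mathbb E\,\rho_{k+1}\big(S_k(X,\alpha,\beta)+\eta_{k+1},\delta\big).$$

This is continuous in $(\alpha,\beta)$, because the convolution of a bounded Borel function with a density is continuous. Lemma B.1 gives (17) for $k$. Hence $U(\delta)=\mathbb EV_0(x_0'+\eta_0,\delta)$ is an indefinite integral of $\mathbb E^\delta\rho(X_K)$.

Take $\delta_j\downarrow0$ realizing (9). By Theorem 3.1, there is a regular game of size at most $\delta_j$ for which $U(0)$ and $U(\delta_j)$ are within $\delta_j^2$ of the two values in (9). For some $\delta\in(0,\delta_j)$,

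$$\mathbb E^\delta\rho(X_K)\le\frac{U(\delta_j)-U(0)}{\delta_j},$$

and the right side tends to zero. With these weights the games still have size at most $\delta_j$. A subsequential limit of their plays is perfect, and Lemma B.3 gives $\mathbb E\rho(x_T)=0$. ∎

**Proof of Theorem 4.3.** Here $\xi=0$. For small $T$, equation (3) gives $|q_t|\le\|\nabla_x\Phi\|_\infty+1$ for almost every sample. The same bound holds for $\psi_t=\mathbb E[q_t\mid\mathcal F_t]$.

So $\mathbf H(t,x_t,\psi_t,\cdot,\cdot)$ is strongly concave-convex and has a unique saddle point $\theta_t=(a_t,b_t)$. By (7), the marginals of $\lambda_t$ are optimal mixed actions. Testing them against $b_t$ and $a_t$, respectively, shows that $\lambda_t=\delta_{\theta_t}$.

Take two extremals, possibly with the same law, and realize them independently on a product space. The operator $(-\nabla_a\mathbf H,\nabla_b\mathbf H)$ is strongly monotone. Adding the two variational inequalities gives

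$$|\theta_t-\theta_t'|\le C\big(\|x_t-x_t'\|+\|\psi_t-\psi_t'\|\big).$$

Gronwall's lemma, applied to (1) and (3), gives

$$\sup_t\|x_t-x_t'\|+\sup_t\|q_t-q'_t\|\le C\int_0^T|\theta_t-\theta'_t|\,dt.$$

By independence, $\psi_t-\psi'_t=\mathbb E[q_t-q'_t\mid\mathcal F_t\otimes\mathcal F'_t]$. So $\mathcal D=\mathbb E\int_0^T|\theta_t-\theta'_t|\,dt$ satisfies $\mathcal D\le CT\mathcal D$, with $C$ independent of $T\le1$.

If $CT<1$, the two plays agree almost surely. Since they are independent, they are deterministic. Theorem 4.1 gives existence and the remaining assertions. ∎

**Proof of Theorem 4.4.** The function $v$ is Lipschitz and step functions are dense. So there are step functions $Y_j\to x_0$ and $e_j\to e$, and numbers $\delta_j\downarrow0$, with

$$\frac{v(0,Y_j+\delta_je_j)-v(0,Y_j)}{\delta_j}\to v^\circ(e).$$

Choose regular games with sizes tending to zero, such that $Y_j,e_j\in\mathcal X'$ and $\sup|U-v(0,\cdot)|\le\delta_j^2$. Here $U$ is the function of Lemma B.2, which does not depend on $x_0'$.

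By the mean value theorem, there is a point $x_0'$ on the segment from $Y_j$ to $Y_j+\delta_je_j$ with $\langle\nabla U(x_0'),e_j\rangle\to v^\circ(e)$. Start the $j$-th game there. The sizes still tend to zero, and Lemma B.2 gives $-\langle\mathbb Eq_0^j,e_j\rangle\to v^\circ(e)$. Pass to the limit as in the proof of Theorem 4.1, and use $\mathbb E\psi_0=\mathbb Eq_0$. ∎

## D APPENDIX

**Proof of Theorem 5.1.**

*Step 1: an identity.* Let a random play be adapted to some filtration. Let $p$ be a bounded adapted càdlàg process such that $p_t-\int_0^tw_1k_r\,dr$ is a martingale, where $k$ is bounded and progressive. The process $u$ is adapted and Lipschitz, with $u_0=0$. Integration by parts gives

$$\mathbb E[u_3\cdot p_3]=\mathbb E\int_0^3(\dot u\cdot p+w_1u\cdot k)\,dt.$$

Substitute (10) and complete the squares:

$$\begin{aligned}
\mathbb EJ={}&\mathbb E[u_3\cdot(\zeta_3-p_3)]+\mathbb E\int_0^3w_1\,u\cdot\big(k-\Gamma(\lambda_t)\big)\,dt\\
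&+\frac12\,\mathbb E\int\Big\{(w_0+w_1)|a+p_t|^2-w_0|\gamma(s_0)-p_t|^2-w_1|\gamma(s)-p_t|^2\Big\}\,d\lambda.
\end{aligned} \tag{18}$$

*Step 2: the value is nonnegative.* Let $Z$ solve (MP). By martingale convergence it extends to $r=1$ by its left limit. Take stage games with constant menus, exact data, no noise and no fees, whose grids contain $1$ and $2$.

Let $z$ use an equilibrium strategy. Let $d$ simulate $Z$ independently and play, at time $t_k$, a net point nearest to $(Z_{\chi(t_k)},\gamma(Z_{\chi(t_k)}))$. Then $\mathbb EJ\le V_0(0)$.

Apply (18) with $p_t=\gamma(Z_{\chi(t)})$ and $k_t=\Gamma(Z_{\chi(t)})$, in the filtration generated by $Z_{\chi(\cdot)}$ and the independent random draws of $z$. On $[0,1]$ we have $p_t=\gamma(s_0)$. As the size tends to zero, $\zeta_3\to p_3$. The control $s$ converges to $Z_{\chi(t)}$ for almost every $t$, because $Z$ is càdlàg. By bounded convergence, every term of (18) tends to zero except the nonnegative term in $|a+p_t|^2$. Hence $v(0,0)\ge0$.

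*Step 3: extremals.* Take any extremal and put $p=-\psi^z$. By (6), $p_3=\zeta_3$, and $p_t-\int_0^tw_1\Gamma(\lambda_r)\,dr$ is a martingale. So $|p_t|\le\|\gamma\|_\infty+\|\Gamma\|_\infty$, and $-p_t$ is an admissible action of $z$.

The part of $H$ that depends on $a$ is $-(w_0+w_1)(\frac12|a|^2+a\cdot p_t)$. Therefore (7) forces $a=-p_t$ for almost every $t\in(0,2)$. Now (18), with $k_t=\Gamma(\lambda_t)$, becomes

$$\mathbb EJ=-\frac12\,\mathbb E\int\big\{w_0|\gamma(s_0)-p_t|^2+w_1|\gamma(s)-p_t|^2\big\}\,d\lambda\le0.$$

Applying this to a perfect play and using Step 2 gives $v(0,0)=0$.

Suppose $\mathbb EJ=0$. Then $p_t=\gamma(s_0)$ on $[0,1)$. For almost every $t\in(1,2)$, the $s$-marginal of $\lambda_t$ is concentrated at $\gamma^{-1}(p_t)$. By right continuity, $p_t\in\gamma(S)$ for all $t\in[1,2)$.

Define $Z_{\chi(t)}=\gamma^{-1}(p_t)$ on this interval. It is càdlàg, and the change of time gives the martingale property in (MP). Since $p$ has no drift before time $1$, we have $\mathbb E\gamma(Z_0)=\gamma(s_0)$. As $\gamma(s_0)$ is an extreme point, $Z_0=s_0$. Thus $Z$ solves (MP).

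*Step 4: chains and diffusions.* For a finite-state chain, let $\gamma(s)$ be the indicator vector of $s$, and let $\Gamma(s)$ be the corresponding row of the rate matrix. Then (MP) is the full martingale problem of the chain.

For a diffusion with generator $\mathcal L$, let $\gamma$ list the monomials of degrees one to four, and put $\Gamma=\mathcal L\gamma$. The diffusion solves (MP). The function $|s-s_0|^2$ is affine in $\gamma(s)$, nonnegative, and zero only at $s_0$. So $\gamma(s_0)$ is an extreme point.

Let $Z$ be any solution of (MP), and let $r<r'$. Apply the martingale property after time $r$ to the polynomials $|\cdot-Z_r|^2$ and $|\cdot-Z_r|^4$, whose coefficients are known at time $r$. On $S$,

$$\big|\mathcal L|\cdot-Z_r|^2\big|\le C,\qquad \big|\mathcal L|\cdot-Z_r|^4\big|\le C|\cdot-Z_r|^2.$$

The first bound gives $\mathbb E|Z_{r'}-Z_r|^2\le C(r'-r)$. The second then gives $\mathbb E|Z_{r'}-Z_r|^4\le C(r'-r)^2$. By Kolmogorov's criterion, the càdlàg process $Z$ is continuous.

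The monomials of degrees one and two now identify the drift and quadratic variation of $Z$ as those of $\mathcal L$. By Itô's formula, $Z$ solves the full martingale problem for $\mathcal L$. Uniqueness in law completes the proof. ∎
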